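# Conformal Coverage under Long Memory: Rolling Calibration and Exponential Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal intervals for time series are usually recalibrated as new scores arrive, but the existing theory under long memory treats a cutoff that is computed once. We study calibration on a moving, weighted window of scale $n$. For scores driven by a long-memory Gaussian process, we find the leading term of the marginal coverage error. If the cutoff fluctuates at rate $r_n$, the error of ordinary split conformal prediction has exact order $r_n^2$. For absolute residuals at the usual levels, it is a loss of coverage. Exponential weights reduce the error to $r_n^4+n^{-1}$, up to a subpolynomial factor, without knowledge of the memory parameter. They are the only weights that cancel the leading term for all memory parameters. We then derive the law of realized coverage over a long horizon $m$, for symmetric scores with strong memory. As the horizon grows, the limit can change from non-Gaussian to Gaussian and back. The three phases meet at $m=n^{(1+\sqrt5)/2}$, and one plug-in reference law gives valid inference in all of them.

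## 1 Introduction

Split conformal prediction sets the width of a prediction interval by a quantile of past nonconformity scores (Vovk et al., 2005). In forecasting, this quantile is typically recomputed at every step, from a sliding window (Xu and Xie, 2021) or with decaying weights (Barber et al., 2023). Persistent forecast errors then pose two problems. How much coverage does the dependence cost, and can the weights be chosen to recover it? And how does the covered fraction fluctuate over a long period of operation? This paper addresses both under long memory.

Take an operator who calibrates hourly load intervals on the last few weeks and audits them after several years. Every score serves first as a test point and then as a calibration point. A run of large errors produces misses, but it also widens later intervals. A reference distribution derived for a frozen cutoff does not account for this feedback.

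The closest work is by Zhai, Cheng and Wu (2026a). For absolute residuals of a Gaussian linear process and a frozen cutoff, they derive Gaussian and Rosenblatt limits for realized coverage. They also bound the marginal coverage error by $O(r_n)$, where $r_n$ is the error of the cutoff. Their companion paper allows an estimated center and likewise gives first-order upper bounds (Zhai et al., 2026b). Neither paper treats recalibration. The sharper bounds of Barber and Pananjady (2026) are designed for mixing sequences. The rolling-window bounds of Halkiewicz (2026) assume forms of weak dependence that exclude Gaussian long memory.

Other work on rolling procedures has different targets. First-order theory for forecast evaluation describes horizons comparable to the window (West and McCracken, 1998; Escanciano and Olmo, 2010). Zhu and Timmermann (2020) show that a fixed rolling window induces correlation that distorts tests of forecast accuracy. Gui et al. (2026) find a phase transition in the cost of enforcing long-run coverage online, whereas our procedure enforces no such constraint. In our setting the first-order term has mean zero and telescopes over time. The results therefore come from terms that a Bahadur representation discards, including the remainder studied by Kiefer (1967).

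The contributions are the following.

1. **Marginal coverage.** We give a second-order expansion without mixing assumptions. Under Gaussian long memory it determines the order, sign and constant of the coverage error.
2. **Exponential forgetting.** With exponential weights, the second-order error depends only on the time-irreversible part of the dependence. Under Gaussian long memory the error is squared, down to the exchangeable order $n^{-1}$ and up to a subpolynomial factor. No other kernel achieves the cancellation for all memory parameters.
3. **Realized coverage.** We derive a law with three asymptotically independent components, its phase diagram, and inference that does not require knowing the phase.

Section 2 defines the procedure. Section 3 gives the general expansion, and Section 4 treats Gaussian long memory. The appendices contain the proofs.

## 2 Setup

Let $(V_t)$ be stationary scores with marginal CDF $F$. Write $p=1-\alpha\in(0,1)$ and $q=F^{-1}(p)$.

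A *kernel* is a nonincreasing probability density $\omega$ on $[0,\infty)$ with $\omega(x)\le Ce^{-cx}$. We set $\omega=0$ on $(-\infty,0)$ and $\Omega(x)=\int_x^\infty\omega$. For a window scale $n$, let $L=n\lceil\log^2n\rceil$ and take weights summing to one,

$$w_j\propto\int_{(j-1)/n}^{j/n}\omega(x)\,dx,\qquad 1\le j\le L,$$

with $w_j=0$ otherwise. For any sequence $X$, write $\bar X_t=\sum_jw_jX_{t-j}$. The cutoff at time $t$ is

$$\hat q_t=\inf\{v:\hat F_t(v)\ge p_n\},\qquad \hat F_t(v)=\sum_jw_j\mathbf 1\{V_{t-j}\le v\},$$

where $p_n=p+O(1/n)$ is deterministic. The conformal choice is $p_n=p(1+w_1)$.

With that choice, the *flat kernel* $\omega=\mathbf 1_{[0,1]}$ gives the order statistic of rank $\lceil(n+1)p\rceil$ among the last $n$ scores. An *exponential kernel* $\omega(x)=\lambda e^{-\lambda x}$ gives geometric weights, which Barber et al. (2023) use to guard against drift.

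Put $I_t=\mathbf 1\{V_t\le\hat q_t\}$. We study marginal and realized coverage,

$$\pi_n=\mathbb P(V_t\le\hat q_t),\qquad \widehat{\mathrm{Cov}}_{n,m}=\frac1m\sum_{t=1}^mI_t .$$

For the flat kernel, $\pi_n$ is also the next-step coverage of ordinary split conformal prediction. Throughout, $\epsilon>0$ is arbitrary, and $c,C$ are positive constants that do not depend on $n$ or $m$.

## 3 General time series

We let a latent process carry the dependence. It need not be Gaussian, Markov or mixing.

**Assumption 1 (Latent dependence).** There is a stationary process $M=(M_t)$ given which the scores are independent, with continuous CDFs $F_t(v)=G(v,M_t)$. For $v$ in an open interval around $q$, each $v$-derivative of $G$ is bounded, and $f:=F'(q)>0$. Put

$$Y_t^i=F_t^{(i)}(q)-F^{(i)}(q),\qquad i\ge0 .$$

For some $H\in[1/2,1)$ and all $i\ge0$ and $b\ge2$, we have $\|\sum_{t=1}^jY_t^i\|_b\le C_{i,b}\,j^H$ for all $j\ge1$.

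The last condition can be checked with the functional dependence measure of Wu (2005). If the $L^b$ dependence measures of the $Y^i$ are $O(k^{-\beta})$ with $1/2<\beta<1$, Burkholder's inequality gives $H=3/2-\beta$.

Write $r_n=n^{H-1}$ and $\chi(h)=\operatorname{Cov}(Y_h^1,Y_0^0)$.

**Theorem 1 (Second-order marginal coverage).** Suppose Assumption 1 holds.

(i) For every kernel,

$$\pi_n-p=-\frac1f\Big\{\sum_jw_j\chi(j)-\sum_{i,j}w_iw_j\chi(j-i)\Big\}+O\{n^\epsilon(r_n^3+n^{-1})\}.$$

In particular, $\pi_n-p=O(n^\epsilon r_n^2)$.

(ii) For an exponential kernel,

$$\pi_n-p=-\frac1{2f}\sum_jw_j\{\chi(j)-\chi(-j)\}+O\{n^\epsilon(r_n^3+n^{-1})\}.$$

The sum vanishes when $M$ is time-reversible.

*Proof: Appendix A.3.*

Part (i) compares the dependence of a test–calibration pair with that of two calibration points. Under exchangeability these agree. Exponential weights restore the agreement on average, because the gap between two independent exponential lags is again exponential.

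## 4 A study of Gaussian long memory

**Assumption 2 (Gaussian latent process).** The process $M$ is stationary, centered and Gaussian. Its covariance is eventually nonincreasing and satisfies $\gamma(h)\sim C_\gamma h^{-D}$, with $C_\gamma>0$ and $0<D<1$. Its spectral density is at least $c|\lambda|^{D-1}$ on $[-\pi,\pi]$. Given $M$, the scores are independent with continuous CDFs $G(v,M_t)$. For $v$ near $q$, each partial derivative of $G(v,x)$ is bounded, and $f>0$.

Call the scores *symmetric* if $G(v,x)=G(v,-x)$ for all $v,x$. Put $\tau=2$ in that case and $\tau=1$ otherwise. Define

$$\theta=\tau D,\qquad g(v)=\frac{\mathbb E\,\partial_x^\tau G(v,M_0)}{\tau!},\qquad \kappa=-\frac{g(q)g'(q)}f .$$

When $\theta<1$, Assumption 1 holds with $r_n=n^{-\theta/2}$ (Lemma 9).

The main example is the **absolute-residual model** $V_t=|W_t|$. Here $W$ is a unit-variance Gaussian process with the covariance and spectral properties above. Its spectral density is bounded below, so in law $W=M+\sigma_0\eta$, with independent Gaussian white noise $\eta$ and a small $\sigma_0>0$. Assumption 2 follows. With $\phi$ the standard normal density,

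$$\tau=2,\qquad g(q)=-q\phi(q),\qquad \kappa=\tfrac12q(q^2-1)\phi(q).$$

This is the model of Zhai et al. (2026a), with $D=2\beta-1$ and the added monotonicity and spectral conditions. Fractional Gaussian noise satisfies these conditions. So does their simulation model with coefficients $(1+j)^{-\beta}$: the coefficients are moments of a probability measure on $[0,1]$, so the transfer function has real part at least $1/2$, and its modulus has order $|\lambda|^{\beta-1}$ near zero. Biased residuals, signed residuals and Gaussian long-memory stochastic volatility satisfy Assumption 2 with $\tau=1$.

For independent $T,T'$ with density $\omega$, define

$$\Lambda_\omega(\theta)=\mathbb E\,T^{-\theta}-\mathbb E\,|T-T'|^{-\theta}.$$

**Theorem 2 (Exact error and its removal).** Suppose Assumption 2 holds and $\theta<1$.

(i) For every kernel,

$$\pi_n-p=\{\tau\kappa C_\gamma^\tau\Lambda_\omega(\theta)+o(1)\}\,n^{-\theta}.$$

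(ii) For an exponential kernel,

$$\pi_n-p=O\{n^\epsilon(n^{-2\theta}+n^{-1})\}.$$

*Proof: Appendix B.*

The flat kernel has $\Lambda_\omega(\theta)=-\theta/\{(1-\theta)(2-\theta)\}$. Hence, for absolute residuals with $D<1/2$, split conformal prediction satisfies

$$n^{2D}(\pi_n-p)\longrightarrow-\frac{q(q^2-1)\phi(q)\,C_\gamma^2D}{(1-2D)(1-D)}.\tag{1}$$

The earlier bound was $O(n^{-D})$. The limit is negative exactly when $q>1$, that is, at nominal levels above about 68.3%.

By part (ii), exponential weights attain the exchangeable order $n^{-1+\epsilon}$ whenever $\theta\ge1/2$, although the cutoff still fluctuates at rate $r_n$. The next result shows that the cancellation is special to them.

**Proposition 3 (Uniqueness).** If $\Lambda_\omega$ vanishes on an open subinterval of $(0,1)$, then $\omega$ is exponential. If $\omega$ is log-concave and not exponential, then $\Lambda_\omega<0$ on $(0,1)$.

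*Proof: Appendix B.*

We turn to realized coverage for symmetric scores with $D<1/2$. This is the range in which a frozen cutoff gives a non-Gaussian limit at rate $n^{-D}$.

Let $\mathcal R(x)$ be the limit of $n^{D-1}\sum_{1\le t\le nx}\{M_t^2-\gamma(0)\}$, extended to $x\in\mathbb R$ with stationary increments. It is a multiple of the Rosenblatt process (Taqqu, 1975; Dobrushin and Major, 1979). Set

$$U(x)=\int\omega(x-y)\,d\mathcal R(y),\qquad \mu(x)=\mathbb E|U(x)-U(0)|,$$

$$\nu=|g(q)|\,\big\{\mathbb E\mu(T)-\tfrac12\mathbb E\mu(|T-T'|)\big\}.$$

Three scales compete:

$$s_1=n^{1-D},\qquad s_2=(mn^{-D})^{1/2},\qquad s_3=n^{-D}m^{1-D}.$$

**Theorem 4 (Law of realized coverage).** Suppose Assumption 2 holds with symmetric scores, $D<1/2$ and $g(q)\ne0$. Let $n^{1+c}\le m\le n^C$. Then $\nu>0$ and

$$m(\widehat{\mathrm{Cov}}_{n,m}-\pi_n)=g(q)s_1(A_1-A_0)+\sqrt\nu\,s_2A_2+4\kappa C_\gamma\Lambda_\omega(D)\,s_3A_3+o_{\mathbb P}(s_1+s_2+s_3).\tag{2}$$

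The vector $(A_0,A_1,A_2,A_3)$ converges in distribution to one with independent coordinates. The limits of $A_0$ and $A_1$ have the law of $\int_0^\infty\Omega\,d\mathcal R$. The limit of $A_2$ is $N(0,1)$, and that of $A_3$ has the law of $\mathcal R(1)$.

For an exponential kernel the third term is absent, and the remainder improves to

$$o_{\mathbb P}(s_1+s_2)+O_{\mathbb P}\big(n^{\epsilon-\min(D,\,1/2-D)}s_3\big).$$

*Proof: Appendix C.4.*

The first term is the first-order fluctuation, which survives only at the two ends of the horizon. The second comes from scores so close to $q$ that the moving cutoff crosses them. The third can be read as follows: a slow level shift in $M$ breaks the symmetry of the scores, and so raises the local coverage error from order $n^{-2D}$ to order $n^{-D}$. This mechanism is related to the instability of Hermite ranks discussed by Bai and Taqqu (2018).

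**Corollary 5 (Phase diagram).** In Theorem 4, let $m=\lfloor n^a\rfloor$ with $a>1$, and suppose $\kappa\Lambda_\omega(D)\ne0$. Then $\widehat{\mathrm{Cov}}_{n,m}-\pi_n$ has the following orders and limits.

| Horizon exponent | Order | Limit |
|---|---|---|
| $a<\min\{2-D,\frac1{1-D}\}$ | $n^{1-D}/m$ | difference of two independent Rosenblatt integrals |
| $2-D<a<\frac D{1-2D}$ | $(mn^D)^{-1/2}$ | $N(0,\nu)$ |
| $a>\max\{\frac1{1-D},\frac D{1-2D}\}$ | $(mn)^{-D}$ | $4\kappa C_\gamma\Lambda_\omega(D)\,\mathcal R(1)$ |

The Gaussian phase exists if and only if $D>(3-\sqrt5)/2$. At equality, the three phases meet at $a=(1+\sqrt5)/2$.

For example, let $D=0.4$. The limit is non-Gaussian for $a<1.6$, Gaussian for $1.6<a<2$, and non-Gaussian again for $a>2$. On the boundaries, (2) gives the convolution of the adjoining laws.

The fluctuations in (2) are $o_{\mathbb P}(mn^{-2D})$ once $m/n^{1+D}\to\infty$. By (1), a flat window with absolute residuals and $q>1$ then shows realized undercoverage with probability tending to one, even though the data are stationary. With exponential weights, the deviation from $p$ on the same data is $o_{\mathbb P}(n^{-2D})$.

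**Proposition 6 (Inference in every phase).** Consider the absolute-residual model under the conditions of Theorem 4, with $\kappa\Lambda_\omega(D)\neq0$. Suppose $(\hat D-D)\log n\to0$ and $\hat C_\gamma\to C_\gamma$ in probability. Let $\hat G$ be the CDF of the sum of the three terms in (2), with the $A_i$ replaced by their independent limits and $(D,C_\gamma)$ replaced by the estimates. Then

$$\hat G\{m(\widehat{\mathrm{Cov}}_{n,m}-\pi_n)\}\xrightarrow{d}\mathrm{Unif}(0,1).$$

*Proof: Appendix C.4.*

Inverting this pivot gives tests and confidence intervals for $\pi_n$. The two-scale block variances of Zhai et al. (2026a), divided by the sample variance, supply suitable estimates under their second-order condition on the linear coefficients.

## 5 Discussion

Under long memory, the shape of the calibration window determines the order of the coverage error. The same functional $\Lambda_\omega$ controls both the marginal error and the return of non-Gaussian fluctuations at long horizons. Exponential forgetting is the only shape that makes it vanish identically, which gives a reason to use it even without drift.

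The results have limits. They require conditional independence given a latent process. Theorem 4 covers symmetric scores with $D<1/2$ and polynomial horizons. For exponential weights, we do not show that the bound in Theorem 2(ii) is attained, and we do not identify the limit law at horizons where the improved remainder could dominate. All statements are asymptotic, and no simulations are reported.

## A Proofs for general time series

Appendix A.1 bounds products of window averages. Appendix A.2 replaces the cutoff by a function of $M$. Appendix A.3 expands that function and proves Theorem 1.

Write $r=r_n$. A *block* is a set of at most $n$ consecutive times. After a strictly increasing continuous transformation that is the identity near $q$, we may assume that the scores are bounded. The weights are nonincreasing, $w_1\le C/n$, and $w_j\ge c/n$ for $j\le cn$.

An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. As in random matrix theory, $X\prec y$ or $X=O_\prec(y)$ means that $|X|\le n^\epsilon y$ is overwhelming for every $\epsilon$, uniformly in suppressed indices. Such bounds hold simultaneously for polynomially many indices.

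Every variable below has all $L^b$ norms bounded by a power of $n$, and every bound $y$ is at least $n^{-C}$. Thus $X\prec y$ implies $\|X\|_b=O(n^\epsilon y)$ and $\mathbb E(X\mid M)\prec y$. We discard complements of overwhelming events without comment.

### A.1 Products of window averages

A stationary sequence $X$ has *rate* $\rho=n^{h-1}$, where $1/2\le h<1$, if $\sum_{t=1}^jX_t\prec j^h$ for $j\le L$. Each $Y^i$ has rate $r$.

**Lemma 7.** If $X$ has rate $\rho=n^{h-1}$, then $\bar X_t\prec\rho$ and $\bar X_{t+j}-\bar X_t\prec j^h/n$ for $j\le n$. If $X^0,\dots,X^k$ have rates $\rho_0,\dots,\rho_k$, then for every block $B$,

$$\sum_{t\in B}(X_t^0-\bar X_t^0)\,\bar X_t^1\cdots\bar X_t^k\prec n\rho_0\cdots\rho_k.\tag{3}$$

We call the summand a *monomial with $k+1$ factors*. By stationarity, its mean is $O(n^\epsilon\rho_0\cdots\rho_k)$.

*Proof.* Summation by parts gives

$$\bar X_t=\sum_i(w_i-w_{i+1})(X_{t-1}+\dots+X_{t-i}).$$

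The coefficients are nonnegative and sum to $w_1$. Shifting $t$ by $j$ changes each inner sum by two sums of length $j$. This proves the first two bounds.

For (3) we use a dyadic form of the argument of Young (1936). Put $a_t=X_t^0-\bar X_t^0$ and $\Pi_t=\bar X_t^1\cdots\bar X_t^k$. On an interval of length $j\le n$, the sum of $a_t$ is $O_\prec\{n\rho_0(j/n)^{1/2}\}$. The oscillation of $\Pi_t$ there is $O_\prec\{\rho_1\cdots\rho_k(j/n)^{1/2}\}$.

For an interval $J$, let $\sigma(J)=\Pi_{\min J}\sum_{t\in J}a_t$. If $J$ is bisected into $J_1$ and $J_2$, then

$$\sigma(J_1)+\sigma(J_2)-\sigma(J)=(\Pi_{\min J_2}-\Pi_{\min J})\sum_{t\in J_2}a_t\prec|J|\,\rho_0\cdots\rho_k .$$

Bisect $B$ down to singletons. The initial term $\sigma(B)$ and each of the $O(\log n)$ levels contribute $O_\prec(n\rho_0\cdots\rho_k)$. ∎

### A.2 The random cutoff

Let $\tilde q_t$ be the solution near $q$ of $\bar F_t(v)=p$, and set $\tilde q_t=q$ if there is no unique such solution. Define

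$$\zeta_s=\mathbf 1\{V_s\le q\}-F_s(q),\qquad \Delta_s(v)=\mathbf 1\{V_s\le v\}-F_s(v)-\zeta_s .$$

Let $\hat q_t^{\,s}$ be the cutoff computed with $V_s$ replaced by $+\infty$. Let $\hat q_t^{\,su}$ be the cutoff with both $V_s$ and $V_u$ so replaced. Then $\hat q_t\le\hat q_t^{\,s}\le\hat q_t^{\,su}$.

**Lemma 8.** Under Assumption 1:

(a) $\tilde q_t-q\prec r$ and $\hat q_t-\tilde q_t\prec n^{-1/2}$.

(b) Each of $\hat q_t^{\,su}-\hat q_t$, $\hat q_{t+1}-\hat q_t$ and $\tilde q_{t+1}-\tilde q_t$ is $O_\prec(1/n)$.

(c) $\bar\Delta_t(\hat q_t)\prec\sqrt{r/n}$ and $\hat q_t-\tilde q_t=-\bar\zeta_t/f+O_\prec(\sqrt{r/n})$.

(d) $\sum_sw_{t-s}|\Delta_s(\hat q_t)-\Delta_s(\hat q_t^{\,s})|\prec1/n$.

(e) $\mathbb E(I_t\mid M)=F_t(\tilde q_t)+O_\prec(1/n)$.

*Proof.* (a) Lemma 7 and the bounded second derivative show that $\bar F_t'\ge f/2$ on a fixed neighborhood $\mathcal J$ of $q$, with overwhelming probability. Also $\bar F_t(q)-p\prec r$. Conditional Hoeffding bounds on a grid of mesh $1/n$, together with monotonicity, give $\sup_{\mathcal J}|\hat F_t-\bar F_t|\prec n^{-1/2}$. Both claims follow.

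(b) The plain average of the latest $\lfloor cn\rfloor$ conditional densities is also at least $f/2$ on $\mathcal J$. By a conditional Chernoff bound and a grid, every subinterval of $\mathcal J$ of length $n^{\epsilon-1}$ carries $\hat F_t$-mass at least $cn^{\epsilon-1}$. Hence the quantiles of $\hat F_t$ at levels $p\pm C/n$ differ by $O_\prec(1/n)$.

Replacing two scores, or advancing $t$ by one, changes $\hat F_t$ uniformly by at most $2w_1$. This gives the first two bounds. The third follows from $\sup|\bar F_{t+1}-\bar F_t|\le w_1$.

(c) On $\mathcal J$, $\operatorname{Var}\{\Delta_s(v)\mid M\}\le C|v-q|$. Apply Bernstein's inequality on a grid of mesh $1/n$ in $|v-q|\le n^\epsilon r$. Monotonicity and (a) give the first claim. There are no ties, so $\hat F_t(\hat q_t)=p+O(1/n)$. Equivalently,

$$\bar F_t(\hat q_t)-p=-\bar\zeta_t-\bar\Delta_t(\hat q_t)+O(1/n).\tag{4}$$

The left side is $f\,(\hat q_t-\tilde q_t)+O_\prec(rn^{-1/2})$, which gives the second claim.

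(d) Every $\hat q_t^{\,s}$ lies between $\hat q_t$ and the quantile of $\hat F_t$ at level $p_n+w_1$. That interval has $\hat F_t$-mass $O(1/n)$ and length $O_\prec(1/n)$.

(e) The cutoff $\hat q_t^{\,s}$ does not involve $V_s$, so $\mathbb E\{\Delta_s(\hat q_t^{\,s})\mid M\}=0$. By (4) and (d),

$$\mathbb E\{\bar F_t(\hat q_t)-p\mid M\}\prec1/n .$$

A Taylor expansion at $\tilde q_t$, with (a), gives $\mathbb E(\hat q_t-\tilde q_t\mid M)\prec1/n$. Now expand $\mathbb E(I_t\mid M)=\mathbb E\{F_t(\hat q_t)\mid M\}$ at $\tilde q_t$ in the same way. ∎

### A.3 Proof of Theorem 1

Fix $k\ge2$ with $r^k\le1/n$. Near the origin, the equation

$$y_0+\sum_{i=1}^k\{F^{(i)}(q)+y_i\}\,\delta^i/i!=0$$

defines an analytic function $\delta(y)$ with linear part $-y_0/f$. The number $\tilde q_t-q$ solves it at $y=\bar Y_t=(\bar Y_t^0,\dots,\bar Y_t^k)$, after a perturbation of $y_0$ of size $O_\prec(1/n)$. Thus $\tilde q_t-q$ is a fixed polynomial in $\bar Y_t$, up to $O_\prec(1/n)$.

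Since $F_t(\tilde q_t)-p=(F_t-\bar F_t)(\tilde q_t)$, Lemma 8(e) and Taylor's formula give

$$\mathbb E(I_t\mid M)-p=(Y_t^0-\bar Y_t^0)-\frac1f(Y_t^1-\bar Y_t^1)\bar Y_t^0+R_t+O_\prec(1/n).\tag{5}$$

Here $R_t$ is a fixed finite linear combination of monomials in the $Y^i$, each with at least three factors. Taking expectations and applying Lemma 7 proves (i).

For an exponential kernel,

$$\bar X_{t+1}-\bar X_t=w_1(X_t-\bar X_t),$$

up to a truncation error smaller than every power of $n$. Let $X_t$ be a stationary vector sequence with all moments, and let $\Psi$ be a polynomial. Taylor's formula gives

$$(X_t-\bar X_t)\cdot\nabla\Psi(\bar X_t)=\frac{\Psi(\bar X_{t+1})-\Psi(\bar X_t)}{w_1}+O_\prec(1/n).\tag{6}$$

By stationarity, the left side has mean $O(n^{\epsilon-1})$.

Take $X=(Y^0,Y^1)$ and $\Psi(x,y)=xy$. Then the two numbers

$$\mathbb E(Y_t^1-\bar Y_t^1)\bar Y_t^0\qquad\text{and}\qquad\mathbb E(Y_t^0-\bar Y_t^0)\bar Y_t^1$$

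have sum $O(n^{\epsilon-1})$. Their difference is $\sum_jw_j\{\chi(j)-\chi(-j)\}$. This proves (ii). Reversibility gives $\chi(j)=\chi(-j)$. ∎

## B Proofs for marginal coverage in the Gaussian model

This appendix isolates the leading Hermite term in (5), and then proves Theorem 2 and Proposition 3. Put

$$Q_t=M_t^\tau-\mathbb EM_t^\tau,\qquad Z_t^i=Y_t^i-g^{(i)}(q)Q_t,\qquad r=n^{-\theta/2},\qquad r'=\max(r^2,n^{-1/2}).$$

Since $\theta<1$, the ratio $r'/r$ is a negative power of $n$.

**Lemma 9.** Assumption 1 holds with $H=1-\theta/2$. The sequence $Q$ has rate $r$, and each $Z^i$ has rate $r'$.

*Proof.* Let $\psi$ be smooth, with derivatives of polynomial growth, and suppose $\mathbb E\psi^{(l)}(M_0)=0$ for $0\le l<k$. View $S=\sum_{t=1}^j\psi(M_t)$ as a function of a standard Gaussian vector. Its derivatives of order below $k$ have mean zero.

For $b\ge2$, the Gaussian Poincaré inequality $\|\Phi-\mathbb E\Phi\|_b\le C_b\|\nabla\Phi\|_b$ holds for Hilbert-valued $\Phi$, with the Hilbert–Schmidt norm on the gradient (Pisier, 1986). Applying it $k$ times gives

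$$\|S\|_b^2\le C\Big\|\sum_{s,t\le j}\psi^{(k)}(M_s)\psi^{(k)}(M_t)\gamma(s-t)^k\Big\|_{b/2}\le C\sum_{s,t\le j}|\gamma(s-t)|^k .$$

This is $O(j^{2-kD})$ if $kD<1$, and $O\{j\log(2j)\}$ otherwise. Take $k=\tau$ for $Y^i$ and $Q$, and $k=2\tau$ for $Z^i$. In the symmetric case, the odd derivatives have mean zero by parity. ∎

Substitute $Y^i=g^{(i)}(q)Q+Z^i$ in (5). This yields

$$\mathbb E(I_t\mid M)-p=(Y_t^0-\bar Y_t^0)+(Q_t-\bar Q_t)P(\bar Q_t)+R_t'+O_\prec(1/n).\tag{7}$$

Here $P(y)=\kappa y+O(y^2)$ is a fixed polynomial. Every monomial in $R_t'$ has at least two factors, of which at least one is a $Z^i$.

*Proof of Theorem 2.* By (7) and Lemmas 7 and 9,

$$\pi_n-p=\kappa\,\mathbb E(Q_t-\bar Q_t)\bar Q_t+O(n^\epsilon rr').$$

If a centered stationary sequence $X$ has covariance asymptotic to $Ah^{-\vartheta}$ with $0<\vartheta<1$, then

$$n^\vartheta\,\mathbb E(X_t-\bar X_t)\bar X_t\to A\Lambda_\omega(\vartheta).\tag{8}$$

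Indeed, lags below $\delta n$ contribute $O(\delta^{1-\vartheta})$ because $w_j\le C/n$. The remaining sums converge to the corresponding integrals. Since $\operatorname{Cov}(Q_0,Q_h)=\tau\gamma(h)^\tau$, part (i) follows.

For (ii), the first term of (7) has mean zero, and we treat the others in three groups.

- The term $(Q_t-\bar Q_t)P(\bar Q_t)$ has mean $O(n^{\epsilon-1})$, by (6) with $\Psi'=P$.
- Consider a two-factor monomial $(X_t-\bar X_t)\bar X_t'$. Its mean is unchanged when $X$ and $X'$ are swapped, because $(M_s,M_t)$ and $(M_t,M_s)$ have the same law. By (6) with $\Psi(x,y)=xy$, that mean is $O(n^{\epsilon-1})$.
- Every remaining monomial has at least three factors, including a $Z^i$. Its mean is $O(n^\epsilon r^2r')$.

Finally, $r^2r'\le r^4+n^{-1}$. ∎

*Proof of Proposition 3.* Both $T$ and $|T-T'|$ have bounded densities and exponential tails. Hence $\Lambda_\omega$ is analytic on $\operatorname{Re}\theta<1$. If it vanishes on an interval, it vanishes on the imaginary axis. Then $\log T$ and $\log|T-T'|$ have the same characteristic function.

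Puri and Rubin (1970) proved that an absolutely continuous $T$ with $|T-T'|\stackrel d=T$ is exponential. This gives the first claim.

If $\omega$ is log-concave, so is $\Omega$, and therefore $\Omega(x+y)\le\Omega(x)\Omega(y)$ for $x,y\ge0$. It follows that

$$\mathbb P(|T-T'|>x)=2\int_0^\infty\omega(y)\Omega(x+y)\,dy\le\Omega(x).$$

Thus $\Lambda_\omega(\theta)\le0$. Equality forces the two laws to coincide, and hence $\omega$ to be exponential. ∎

## C Proofs for realized coverage

We split the covered count into its conditional mean given $M$ and the deviation from that mean. Appendix C.1 controls dependence between blocks. Appendices C.2 and C.3 treat the two parts, and Appendix C.4 combines them.

Throughout, $r=n^{-D}$ and $g=g(q)$. Partition $\{1,\dots,m\}$ into $N=\lceil m/n\rceil$ consecutive blocks, all but the last of length $n$. Then $N\ge n^c$ and $s_3\asymp nr^2N^{1-D}$.

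Put $\Omega_j=\sum_{i>j}w_i\le Ce^{-cj/n}$. Every sequence $X$ satisfies the telescoping identity

$$\sum_{t=1}^m(X_t-\bar X_t)=\sum_{j\ge0}\Omega_jX_{m-j}-\sum_{j\ge0}\Omega_jX_{-j}.\tag{9}$$

Splitting the covariance sum at lag $\|a\|_1/\|a\|_\infty$ gives, for deterministic $a_t$,

$$\operatorname{Var}\Big(\sum_ta_tQ_t\Big)\le C\|a\|_\infty^{2D}\|a\|_1^{2-2D}.\tag{10}$$

The convergence $n^{D-1}\sum_th(t/n)Q_t\xrightarrow{d}\int h\,d\mathcal R$ holds for step functions, by the limit theorem that defines $\mathcal R$. By (10), it extends to bounded, piecewise monotone $h$ with exponential tails, and to our discretizations of them. Also $\operatorname{Var}\int h\,d\mathcal R>0$ for $h\ne0$, since $|x-y|^{-2D}$ is a strictly positive definite kernel.

### C.1 Dependence between blocks

**Lemma 10.** Let $\Phi_j$ be a centered function of $(M_u:|u-jn|\le3L)$ with $\|\Phi_j\|_2\le y$. Suppose it has no Wiener chaos component of order below $k$. Then

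$$\Big\|\sum_{j=1}^N\Phi_j\Big\|_2\le Cn^\epsilon y\,N^{\max(1-kD/2,\,1/2)}.$$

Centered functions that are even in $M$ satisfy the condition with $k=2$.

*Proof.* We first derive a canonical-correlation bound of the type proved by Bai and Taqqu (2017). Take two windows of length $\ell=6L+1$ whose starting points differ by $h\ge2\ell$. Their cross-covariances are Fourier coefficients of

$$\Gamma(\lambda)=\sum_{|l-h|<\ell}\gamma(l)e^{\mathrm il\lambda}.$$

Monotonicity of $\gamma$ and summation by parts give

$$|\Gamma(\lambda)|\le Ch^{-D}\min(\ell,|\lambda|^{-1})\le C(\ell/h)^D|\lambda|^{D-1}.$$

By Parseval's identity, Cauchy–Schwarz and the spectral lower bound, linear forms in the two windows have correlation at most $\varrho=C(\ell/h)^D$.

Expand both functions in Hermite polynomials of the canonical coordinates. Their covariance is then at most $\varrho^ky^2$ in absolute value. Hence

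$$|\operatorname{Cov}(\Phi_i,\Phi_j)|\le Cn^\epsilon y^2(1+|i-j|)^{-kD},$$

where Cauchy–Schwarz covers the nearby pairs. Sum over $i$ and $j$. ∎

### C.2 Fluctuations around the conditional mean

**Lemma 11.** We have $\nu>0$ and

$$\sum_{t=1}^m\{I_t-\mathbb E(I_t\mid M)\}=K+o_{\mathbb P}(s_1+s_2),$$

where the conditional law of $K/(\sqrt\nu s_2)$ given $M$ converges in probability to $N(0,1)$.

*Proof.* We use the following estimate twice. Suppose sums of $a_t$ over intervals of length $j\le n$ are $O_\prec(j^{1-D})$. Suppose also that $u_t\prec y$ and $u_{t+1}-u_t\prec1/n$. Freezing $u_t$ on intervals of length $\lceil n^{1/8}\rceil$ gives, for every block $B$,

$$\sum_{t\in B}a_tu_t\prec n^{1-D/8}y+n^{1/8}.\tag{11}$$

*Step 1: decomposition.* Let $c_{st}=\mathbf 1\{s=t\}-w_{t-s}$, and define

$$K_t=\sum_sc_{st}\Delta_s(\hat q_t^{\,s}),\qquad K=\sum_{t=1}^mK_t .$$

Subtract $\hat F_t(\hat q_t)=p+O(1/n)$ from $I_t$. Since $\hat q_t^{\,t}=\hat q_t$, Lemma 8(d) gives

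$$I_t-p=(\zeta_t-\bar\zeta_t)+K_t+(F_t-\bar F_t)(\hat q_t)+O_\prec(1/n).$$

Define $e_t$ by $I_t-\mathbb E(I_t\mid M)=(\zeta_t-\bar\zeta_t)+K_t+e_t$. Then $\mathbb E(e_t\mid M)=0$. With $a_t=Y_t^1-\bar Y_t^1$, Lemma 8 gives

$$e_t=a_t(\hat q_t-\tilde q_t)+O_\prec(rn^{-1/2}),\qquad \hat q_t-\tilde q_t=-\bar\zeta_t/f+u_t,$$

where $u_t\prec\sqrt{r/n}$ and $u_{t+1}-u_t\prec1/n$.

In $\sum_{t\in B}a_t\bar\zeta_t$, each $\zeta_s$ has an $M$-measurable coefficient, which is $O_\prec(r)$ by summation by parts. Hoeffding's inequality bounds this sum by $O_\prec(\sqrt n\,r)$. Together with (11), this gives

$$\sum_{t\in B}e_t\prec n^{-D/8}\sqrt{nr}.$$

Blocks more than $L$ apart are conditionally independent and centered. Therefore $\sum_{t\le m}e_t=o_{\mathbb P}(s_2)$. By (9), $\sum_{t\le m}(\zeta_t-\bar\zeta_t)=O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(s_1)$.

*Step 2: near orthogonality.* Collect the terms belonging to each score:

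$$K=\sum_s\Xi_s,\qquad \Xi_s=\sum_{t=1}^mc_{st}\Delta_s(\hat q_t^{\,s}).$$

Given $M$ and all scores other than $V_s$, the variable $\Xi_s$ has mean zero. It involves only scores within distance $L$ of $s$. Hence $\mathbb E(\Xi_s\Xi_u\mid M)=0$ for $|s-u|>L$.

For $s\ne u$, let $\Xi_s^u$ be $\Xi_s$ with $\hat q_t^{\,su}$ in place of $\hat q_t^{\,s}$. It does not involve $V_u$, and it is still centered in $V_s$. Therefore

$$\mathbb E(\Xi_s\Xi_u\mid M)=\mathbb E\{(\Xi_s-\Xi_s^u)(\Xi_u-\Xi_u^s)\mid M\}.$$

Put $\delta=n^{\epsilon-1}$. By Lemma 8(b), with overwhelming probability,

$$|\Xi_s-\Xi_s^u|\le\sum_t|c_{st}|\big[\mathbf 1\{V_s\in(\hat q_t^{\,su}-\delta,\hat q_t^{\,su}]\cap\mathcal J\}+C\delta\big].$$

The same holds with $s$ and $u$ interchanged. Given $M$ and the other scores, the two upper bounds are independent. Each has mean $O(\delta)$, because $\sum_t|c_{st}|\le2$. Thus $\mathbb E(\Xi_s\Xi_u\mid M)\prec n^{-2}$, and

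$$\operatorname{Var}(K\mid M)=\sum_s\mathbb E(\Xi_s^2\mid M)+O_\prec(m/n).$$

*Step 3: the variance.* Each diagonal term is $O_\prec(r)$. The at most $2L$ terms outside $1\le s\le m-L$ therefore contribute $o_{\mathbb P}(mr)$.

For the other indices, $\sum_tc_{st}=0$. Hence

$$\Xi_s=h_s(V_s)-\int h_s\,dF_s,\qquad h_s(v)=\sum_tc_{st}\mathbf 1\{v\le\hat q_t^{\,s}\}.$$

The function $h_s$ is supported within $O_\prec(r)$ of $q$, so $\int h_s\,dF_s\prec r$. By Lemmas 8 and 9 and the expansion of $\tilde q_t$,

$$\hat q_t^{\,s}=q-g\bar Q_t/f+O_\prec(r').$$

Now use the elementary identity

$$\int\Big(\mathbf 1\{v\le x_0\}-\sum_jw_j\mathbf 1\{v\le x_j\}\Big)^2dv=\sum_jw_j|x_0-x_j|-\frac12\sum_{i,j}w_iw_j|x_i-x_j|.$$

Let $d_s$ be its right side at $x_j=\bar Q_{s+j}$. The density of $F_s$ at $q$ is $f+Y_s^1$, so

$$\mathbb E(\Xi_s^2\mid M)=|g|\,(1+Y_s^1/f)\,d_s+O_\prec(r').$$

We have $d_s\prec r$ and $d_{s+1}-d_s\prec1/n$. By (11), $\sum_sY_s^1d_s=o_{\mathbb P}(mr)$. Since $d_s$ is even in $M$, Lemma 10 gives

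$$\sum_s(d_s-\mathbb Ed_s)=O_{\mathbb P}(n^{1+\epsilon}rN^{1-D})=o_{\mathbb P}(mr).$$

The variables $\bar Q_{\lceil nx\rceil}/r$ converge jointly in law to $U(x)$ and are bounded in $L^2$. Hence $|g|\,\mathbb Ed_0/r\to\nu$. We conclude that $\operatorname{Var}(K\mid M)/(mr)\to\nu$ in probability.

For positivity, write

$$\nu=|g|\int_0^\infty\!\!\int_0^\infty\mu(x)\,\omega(y)\{\omega(x)-\omega(x+y)\}\,dy\,dx .$$

The factor multiplying $\mu(x)$ is nonnegative and has total integral $1/2$. Also $\mu(x)>0$ for $x>0$. Thus $\nu>0$.

*Step 4: normality.* By Lemma 8(c) and (d), $K_t=\Delta_t(\hat q_t)+O_\prec(\sqrt{r/n})$. Given $M$, the $\Delta_t(\hat q_t)$ are bounded martingale differences. Their predictable variation over a block is $O_\prec(nr)$. Freedman's inequality gives $\sum_{t\in B}K_t\prec\sqrt{nr}$.

Given $M$, the $N$ block sums are centered and $k$-dependent, with $k=O(\log^2n)$. For centered $k$-dependent $X_j$, the Kolmogorov distance of the standardized sum from $N(0,1)$ is at most

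$$Ck^2\sum_j\mathbb E|X_j|^3\Big/\operatorname{Var}\Big(\sum_jX_j\Big)^{3/2}$$

(Chen and Shao, 2004, Theorem 2.6). By Step 3, this is $O_{\mathbb P}(n^\epsilon N^{-1/2})$, which tends to zero. ∎

### C.3 The conditional mean

Define

$$A_0=n^{D-1}\sum_{j\ge0}\Omega_jQ_{-j},\qquad A_1=n^{D-1}\sum_{j\ge0}\Omega_jQ_{m-j},\qquad A_3=m^{D-1}\sum_{t=1}^mQ_t .$$

**Lemma 12.** We have

$$\sum_{t=1}^m\{\mathbb E(I_t\mid M)-\pi_n\}=gs_1(A_1-A_0)+4\kappa C_\gamma\Lambda_\omega(D)s_3A_3+o_{\mathbb P}(s_1+s_3).$$

For an exponential kernel, $\Lambda_\omega(D)=0$ and the remainder is $o_{\mathbb P}(s_1)+O_{\mathbb P}(n^\epsilon s_3r'/r)$.

*Proof.* Define $R_t''$ by

$$\mathbb E(I_t\mid M)-p=(Y_t^0-\bar Y_t^0)+\kappa(Q_t-\bar Q_t)\bar Q_t+R_t''.$$

By (9) and Lemma 9, the first term sums to $gs_1(A_1-A_0)+O_\prec(nr')$. The error is $o_{\mathbb P}(s_1)$.

By symmetry of the scores, $R_t''$ is an even function of $M_{t-L},\dots,M_t$. By (7) and Lemma 7, its block sums are $O_\prec(nrr')$. Lemma 10 bounds its centered total by

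$$O_{\mathbb P}(n^{1+\epsilon}rr'N^{1-D})=O_{\mathbb P}(n^\epsilon s_3r'/r).$$

For an exponential kernel, (6) writes the middle term as a telescoping difference plus an even remainder of size $O_\prec(1/n)$. The differences sum to $O_\prec(nr^2)=o_{\mathbb P}(s_1)$. The remainder obeys the same bound as $R_t''$. Also $|T-T'|\stackrel d=T$, so $\Lambda_\omega(D)=0$. This proves the second assertion.

For a general kernel, use Wick's formula

$$Q_sQ_u={:}M_s^2M_u^2{:}+4\gamma(s-u)\,{:}M_sM_u{:}+2\gamma(s-u)^2 .$$

The constant disappears on centering. The fourth-chaos part of a block sum of $(Q_t-\bar Q_t)\bar Q_t$ is an orthogonal projection of that sum. By Lemma 7, its $L^2$ norm is $O(n^{1+\epsilon}r^2)$. Lemma 10 with $k=4$ shows that its total is $o_{\mathbb P}(s_3)$, because $\max(1-2D,1/2)<1-D$.

The second-chaos part of the total is $\sum_{i,j}b_{ij}S_{ij}$, where

$$S_{ij}=\sum_{t=1}^m{:}M_{t-i}M_{t-j}{:},\qquad b_{ij}=4(\mathbf 1\{i=0\}-w_i)\,w_j\,\gamma(i-j),\qquad 0\le i,j\le L .$$

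We have $\sum|b_{ij}|=O(r)$. Applying (8) to $M$ gives $\sum b_{ij}=\{4C_\gamma\Lambda_\omega(D)+o(1)\}r$. Since $rS_{00}=s_3A_3$, it remains to show that

$$\max_{i,j\le L}\|S_{ij}-S_{00}\|_2=o(m^{1-D}).\tag{12}$$

The covariance of any two of these sums has the form

$$\sum_{|h|<m}(m-|h|)\{\gamma(h+l_1)\gamma(h+l_2)+\gamma(h+l_3)\gamma(h+l_4)\},\qquad |l_1|,\dots,|l_4|\le L=o(m).$$

By Cauchy–Schwarz, lags $|h|\le\delta m$ contribute $O(\delta^{1-2D}m^{2-2D})$. On the other lags, $\gamma(h+l)/\gamma(h)\to1$ uniformly for $|l|\le L$. Thus all these covariances equal $\operatorname{Var}(S_{00})+o(m^{2-2D})$, uniformly. This proves (12). ∎

### C.4 Joint limits and inference

*Proof of Theorem 4.* Set $A_2=K/(\sqrt\nu s_2)$. Lemmas 11 and 12 give (2). They also give the improved remainder, since $r'/r=n^{-\min(D,1/2-D)}$.

The marginal limits of $A_0,A_1,A_3$ follow from the convergence stated after (10) and the reversibility of $M$. These variables are functions of $M$. The conditional limit in Lemma 11 therefore makes $A_2$ asymptotically independent of them.

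It remains to separate $A_0,A_1,A_3$. Each is a centered Gaussian quadratic form, represented by a symmetric operator of bounded Hilbert–Schmidt norm. For two forms $\sum a_sQ_s$ and $\sum b_tQ_t$ with operators $\mathcal A$ and $\mathcal B$,

$$\operatorname{tr}(\mathcal{AB})=\sum a_sb_t\gamma(s-t)^2,$$

$$\|\mathcal{AB}\|_{\rm HS}^2=\sum a_sa_{s'}b_tb_{t'}\gamma(s-t)\gamma(t-t')\gamma(t'-s')\gamma(s'-s).$$

The coefficients of $A_0$ and $A_1$ satisfy $\sum|a_s|\le Cn^D$ and $\sum|a_sa_{s'}\gamma(s-s')|\le Cn^D$. Uniformly in $s$,

$$\sum_{t=1}^m\gamma(s-t)^2\le Cm^{1-2D},\qquad \sum_{t=1}^m|\gamma(s-t)|\le Cm^{1-D}.$$

The second bound also controls the operator norm of $(|\gamma(t-t')|)_{t,t'\le m}$. For the pairs $(A_0,A_3)$ and $(A_1,A_3)$, the trace and the squared norm are therefore $O\{(n/m)^D\}$. For $(A_0,A_1)$, the cross-covariances are $O(m^{-D})$, so both quantities are $O\{(n/m)^{2D}\}$.

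A joint cumulant of quadratic forms is a finite sum of multiples of traces of operator products. In a mixed cumulant, each product contains two adjacent distinct operators. The bounds above show that every mixed cumulant tends to zero. The marginal limits have exponential moments, so every subsequential joint limit is determined by its moments. It is therefore the product law. ∎

*Proof of Corollary 5.* The exponents of $n$ in $s_1,s_2,s_3$ are $1-D$, $(a-D)/2$ and $a(1-D)-D$. Comparing them gives the table. The middle interval is nonempty exactly when $D^2-3D+1<0$. At $D=(3-\sqrt5)/2$, all three thresholds equal $(1+\sqrt5)/2$. The two outer limits are nonzero second-chaos variables, so they are not Gaussian. ∎

*Proof of Proposition 6.* Put $s=s_1+s_2+s_3$, and pass to a subsequence on which each $s_i/s$ converges. By Theorem 4, $m(\widehat{\mathrm{Cov}}_{n,m}-\pi_n)/s$ converges to a linear combination of independent atomless variables. At least one coefficient is nonzero, so the limiting CDF $G_\infty$ is continuous.

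Since $\log m=O(\log n)$, the estimated scales satisfy $\hat s_i/s_i\to1$ in probability. For $k\ge2$, the $k$th cumulant of $\int h\,d\mathcal R$ is

$$2^{k-1}(k-1)!\,C_\gamma^k\int\prod_{i=1}^kh(x_i)\,|x_i-x_{i+1}|^{-D}\,dx,\qquad x_{k+1}=x_1 .$$

By dominated convergence, this is continuous in $(D,C_\gamma)$ for $D<1/2$. Hence the limit laws and $\nu$ depend continuously on these parameters, as does $\Lambda_\omega(D)$.

It follows that $\sup_x|\hat G(sx)-G_\infty(x)|\to0$ in probability. This gives the uniform limit along the subsequence, and therefore along the full sequence. ∎
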